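# Exchangeable Repetitions for Full Conditional Measures: Two for d-Separation, Order √n for Factorization on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When conditioning on null events is allowed, the Markov condition of a Bayesian network implies neither soundness of d-separation nor factorization. This paper recovers both by asking that the same Markov condition hold for several exchangeable repetitions of the network, and determines how many repetitions are needed. We work with finite-valued, logically independent variables and with Hammond's concept of independence. Two repetitions make d-separation sound in every directed acyclic graph. For factorization, meaning approximation by strictly positive networks, order $\sqrt n$ repetitions are necessary and sufficient in every network of $n$ variables with bounded ranges and a moral graph of bounded degeneracy. The same threshold holds for undirected graphs of bounded degeneracy, which gives a Hammersley–Clifford theorem without positivity. For arbitrary directed acyclic graphs, a number polynomial in the size of the tables suffices. The method also shows that a comparative probability on $m$ atoms is additive once its atoms can be split into order $\sqrt m$ equally likely parts, and that this order is optimal.

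**Keywords:** Bayesian networks, full conditional measures, exchangeability, Markov networks, discrepancy.

## 1 Introduction

This paper is about the foundations of graphical models for *full conditional measures*, in which every nonempty event may be conditioned upon [5, 12]. For ordinary probability, the Markov condition of a Bayesian network yields both the soundness of d-separation and a product formula.

Cozman and Seidenfeld [3] showed that this theory breaks down with null events. Their conditional version of Hammond's independence [9] violates contraction, and d-separation becomes unsound. They offered two remedies. One adds the missing instances of contraction as assumptions, which gives a complicated condition and no product formula. The other postulates a product formula instead of deriving it from independence. Other approaches change the separation criterion [21], or start from a richer calculus in which multiplication is already available [2, 8].

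Our goal is to derive both conclusions from the unmodified Markov condition. A network is usually a model for many cases, such as patients or plays of a game. So we ask that the Markov condition hold for $k$ disjoint copies of the network, with the order of the copies irrelevant. We then ask how large $k$ must be.

The use of repetitions is due to Kohlberg and Reny [10]; Swinkels [20] studies a related extension property. Kohlberg and Reny characterize limits of positive product measures, which underlie sequential equilibrium [13], by weak independence and exchangeability over arbitrarily many repetitions. In graphical terms their result concerns the graph with no edges. Arguments of this kind rest on the cancellation conditions of Kraft, Pratt and Seidenberg [11] and Scott [18]. Spending one repetition on each term of a cancellation condition gives only an exponential bound on $k$.

We allow directed and undirected graphs, and find that far fewer repetitions are needed. Two suffice for d-separation. For sparse networks with bounded ranges the threshold for factorization has order $\sqrt n$, which is much smaller than the number of parameters of the network. The upper bound comes from Spencer's discrepancy theorem [19] and the lower bound from Hadamard matrices.

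Sections 2 and 3 give definitions and basic lemmas. Section 4 treats d-separation, and Sections 5 and 6 treat factorization. Section 7 applies the method to comparative probability. Two longer constructions are in the appendices.

## 2 Full conditional measures and odds

Throughout, $X_1,\dots,X_n$ are variables with finitely many values, at least two each; two of the values are named $0$ and $1$. The set of states $\Omega$ is the Cartesian product of their ranges. Thus combinations of values may be null, but are never empty. An assignment such as $xyz$ is identified with the event it defines.

A full conditional measure gives a probability measure $P(\cdot|C)$ for every nonempty event $C$, with $P(C|C)=1$ and
$$P(A\cap B|C)=P(A|B\cap C)\,P(B|C)\qquad\text{when } B\cap C\ne\emptyset .$$
It is represented by a partition of $\Omega$ into *layers* $L_0,L_1,\dots$ carrying strictly positive measures $P_0,P_1,\dots$; one conditions on $C$ within the first layer that meets $C$ [5, 12].

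A sequence $\mu_t$ of strictly positive measures *converges* to $P$ if $\mu_t(A|C)\to P(A|C)$ for all $A$ and nonempty $C$. Every sequence has a subsequence converging to a full conditional measure. Every $P$ is such a limit, by taking weights $\sum_j\epsilon^jP_j$ with $\epsilon\to0$.

For nonempty events define the *odds*
$$\rho(A,B)=\frac{P(A|A\cup B)}{P(B|A\cup B)}=\lim_t\frac{\mu_t(A)}{\mu_t(B)}\in[0,\infty].$$
Odds between states determine $P$, because $P(\omega|C)=1/\sum_{\omega'\in C}\rho(\omega',\omega)$ for $\omega\in C$. For the same reason, convergence can be checked on odds between states. The limit formula gives two rules:

- **(O1)** $\rho(B,A)=1/\rho(A,B)$, and $\rho(A,C)=\rho(A,B)\rho(B,C)$ unless the factors are $0$ and $\infty$.
- **(O2)** If the $A_j$ are disjoint, the $B_j$ are disjoint, and $\rho(A_j,B_j)=\alpha$ for all $j$, then $\rho(\cup_jA_j,\cup_jB_j)=\alpha$.

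We write $A\sim B$ if $\rho(A,B)=1$. By (O1), such *equivalent* events can replace each other inside $\rho$.

Let $X,Y,Z$ be disjoint sets of variables. Following [3], $Y$ is *h-irrelevant* to $X$ given $Z$ if
$$P(A\,|\,C\cap yz)=P(A\,|\,C\cap z)$$
for all $y,z$ and all events $A$ and $C\neq\emptyset$ defined by $X$. Equivalently,
$$\rho(xyz,x'yz)=\rho(xz,x'z)\qquad\text{for all }x,x',y,z. \tag{1}$$
By (O2), it is enough that the left side not depend on $y$. The sets $X$ and $Y$ are *h-independent* given $Z$ if each is h-irrelevant to the other given $Z$. This relation satisfies decomposition [3, Theorem 1].

## 3 Networks and their repetitions

Let $G$ be a directed acyclic graph or an undirected graph on the variables. In the directed case, parents are numbered before their children, and a *family* is a variable together with its parents. The *interaction graph* of $G$ is then its moral graph, which joins any two members of a family. In the undirected case the interaction graph is $G$ itself.

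The *Markov condition* for a directed graph says that each variable is h-independent of its nondescendant nonparents given its parents. For an undirected graph it says that each variable is h-independent of its non-neighbors given its neighbors.

**Definition 1** *$P$* factorizes *over $G$ if it is a limit of strictly positive measures of the form $\prod_i\nu(x_i|z_i)$, where $z_i$ denotes the values of the parents of $X_i$ (directed case), or of strictly positive products of functions on cliques (undirected case).*

Corollary 1 below restates the directed case without limits.

**Definition 2** *A $k$-*repetition *of $P$ over $G$ is a full conditional measure $Q$ on $\Omega^k$ such that:*

- *its marginal on the first copy is $P$;*
- *$Q(\pi A|\pi B)=Q(A|B)$ for every permutation $\pi$ of the copies;*
- *it satisfies the Markov condition for the disjoint union of $k$ copies of $G$.*

Only whole copies are permuted. Having a 1-repetition is just the Markov condition. By decomposition, a $k$-repetition restricts to an $s$-repetition for each $s\le k$.

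**Proposition 1** *If $P$ factorizes over $G$, it has a $k$-repetition for every $k$.*

*Proof.* Let $\nu_t\to P$ as in Definition 1. The $k$-fold products of $\nu_t$ are exchangeable and satisfy the required instances of Expression (1). Take a convergent subsequence. □

For the rest of this section, fix a $k$-repetition and let $\rho$ denote its odds. A *tuple* $(A_1,\dots,A_s)$ of events in $\Omega$ stands for $A_1\times\dots\times A_s\times\Omega^{k-s}$.

Exchangeability gives $A\sim\pi A$ for every nonempty event $A$. Indeed, the odds $\rho(\pi^jA,\pi^{j+1}A)$ have a common value $\alpha$. If $\pi$ has order $m$, then (O1) gives $\alpha^m=1$.

**Lemma 1** *Let $V$ be a variable in one of the copies. In the directed case, let $A,B$ be nonempty events defined by nondescendants of $V$, both fixing the parents of $V$ at the same values. In the undirected case, let them be defined by the variables other than $V$, both fixing its neighbors at the same values. Then for every value $u$,*
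$$\rho(A\cap\{V=u\},B\cap\{V=u\})=\rho(A,B).$$

*Proof.* Apply the h-irrelevance of $V$ in the Markov condition, conditioning on $A\cup B$. □

We refer to this step as *deleting* $V$.

**Lemma 2** *If nonempty events $A,B$ are defined by some copies, and $C\ne\emptyset$ by other copies, then $\rho(A\cap C,B\cap C)=\rho(A,B)$.*

*Proof.* By (O2), we may take $C$ to be an assignment to all variables in its copies. In the directed case, delete these variables one at a time, children first. In the undirected case, Lemma 1 shows that changing a single value in $C$ leaves the odds unchanged. So the odds are the same for all such $C$, and (O2) applies. □

In the directed case, let $d$ be the total size of the conditional tables: the number of triples $(i,z,u)$, with $z$ a configuration of the parents of $X_i$ and $u$ a value of $X_i$. An *ancestral assignment* $a$ gives values to a set of variables closed under taking parents, possibly the empty set. Let $N(a)\in\{0,1\}^d$ indicate the triples that occur in $a$. For a tuple, $N$ is the sum over its entries.

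**Lemma 3** *In the directed case, two tuples of ancestral assignments with the same $N$ are equivalent.*

*Proof.* Use induction on the sum of the coordinates of $N$. If it is zero, both events are $\Omega^k$. Otherwise choose a triple $(i,z,u)$ that occurs, with $i$ as large as possible. Permute each tuple so that this triple occurs in the first copy. No descendant of $X_i$ is assigned in either tuple, so $X_i$ can be deleted from the first copy. What remains are two tuples of ancestral assignments with equal, smaller counts. □

**Lemma 4** *Let $k\ge2$. Suppose states $x,y$ agree on the neighbors of $i$ in the interaction graph, and let $x',y'$ result from exchanging their $i$th coordinates. Then $(x,y)\sim(x',y')$.*

*Proof.* In the directed case, each family either omits $i$ or consists of $i$ and some of its neighbors. So the exchange preserves $N$, and Lemma 3 applies.

In the undirected case, $(x',y')\sim(y',x')$. The tuples $(x,y)$ and $(y',x')$ agree, in each copy, at $i$ and at its neighbors. Deleting both copies of $X_i$ leaves $(x_{-i},y_{-i})$ and $(y_{-i},x_{-i})$. These are equivalent by exchangeability. □

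By Lemma 2 and exchangeability, such an exchange can be made between any two entries of a longer tuple.

## 4 Two repetitions and d-separation

We use the following form of d-separation [14]. Disjoint sets $X$ and $Y$ are d-separated by $Z$ exactly when $Z$ separates them in the moral graph of the smallest ancestral set containing $X\cup Y\cup Z$.

**Theorem 1** *If $P$ has a 2-repetition over a directed acyclic graph $G$, then every d-separation in $G$ is an h-independence of $P$.*

*Proof.* Suppose $Z$ d-separates $X$ and $Y$, and let $W$ be the ancestral set just described. Remove $Z$ from the moral graph of $W$, and let $S$ be the union of the components that meet $X$. Then $S$ misses $Y$, and each family of a variable in $W$ either misses $S$ or lies in $S\cup Z$.

Given two assignments to $W$ that agree on $Z$, exchanging their values on $S$ therefore preserves $N$. This exchange maps the pairs of assignments in $(xyz,x'y'z)$ bijectively onto those in $(x'yz,xy'z)$. Lemma 3 and (O2) give
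$$(xyz,\,x'y'z)\sim(x'yz,\,xy'z).$$
Using Lemma 2 in the first and last steps,
$$
\begin{aligned}
\rho(xyz,x'yz)&=\rho\big((xyz,x'y'z),(x'yz,x'y'z)\big)\\
&=\rho\big((x'yz,xy'z),(x'yz,x'y'z)\big)\\
&=\rho(xy'z,x'y'z).
\end{aligned}
$$
So $Y$ is h-irrelevant to $X$ given $Z$. Interchanging $X$ and $Y$ gives the other direction. □

The number two is optimal: the measure in [3, Example 7] satisfies the Markov condition but violates h-independence for one of its d-separations.

## 5 Multiplicative functions on a cube

Odds between tuples will depend only on differences of counts. With few repetitions, only small differences are available. This section shows that small differences already force an exponential form.

Let $K_B$ be the set of integer vectors in $[-B,B]^m$. Call $r:K_B\to[0,\infty]$ *multiplicative* if $r(0)=1$, $r(-v)=1/r(v)$, and
$$r(u+v)=r(u)\,r(v)$$
whenever $u,v,u+v\in K_B$ and the factors are not $0$ and $\infty$.

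We need Spencer's theorem in the following form: *there is an absolute constant $C_0\ge1$ such that every finite list of vectors $v_j\in[-1,1]^m$ admits signs $\sigma_j=\pm1$ with $\|\sum_j\sigma_jv_j\|_\infty\le C_0\sqrt m$.* See [19], and [1, 15] for the passage to lists of arbitrary length. Put
$$b(m)=\lceil 2C_0\sqrt{m+1}\,\rceil .$$

**Proposition 2** *Let $r$ be multiplicative on $K_B\subset\mathbb Z^m$, with $B\ge b(m)$. There are $\ell\in\mathbb Z^m$ and $\theta\in\mathbb R^m$ such that*
$$r(v)=\lim_{\epsilon\to0^+}\epsilon^{\ell\cdot v}e^{\theta\cdot v}\qquad\text{for all }v\in K_2 .$$

*Proof.* We first show that
$$r(v_1+\dots+v_p)=r(v_1)\cdots r(v_p) \tag{2}$$
for every list in $K_2$ whose sum lies in $K_B$ and whose members satisfy $r(v_j)>0$.

Use induction on $p$, the case $p=1$ being trivial. It suffices to split the list into two nonempty parts with sums $s',s''\in K_B$. If $p\le B/2$, any split will do. Otherwise apply Spencer's theorem to the vectors $(v_j/2,1)\in[-1,1]^{m+1}$, and split by sign. The last coordinate gives $|\sum_j\sigma_j|\le B/2<p$, so both parts are nonempty. The other coordinates give $\|s'-s''\|_\infty\le B$. Since also $\|s'+s''\|_\infty\le B$, both sums lie in $K_B$. This proves (2).

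Now let
$$T_0=\{v\in K_2:0<r(v)<\infty\},\qquad T_\infty=\{v\in K_2:r(v)=\infty\}.$$
The set $T_0$ is closed under negation. By (2), every integer relation $\sum_{v\in T_0}\lambda_vv=0$ implies $\sum_{v\in T_0}\lambda_v\log r(v)=0$. Integer relations span all real relations among integer vectors. Hence some $\theta$ satisfies $\theta\cdot v=\log r(v)$ on $T_0$.

No nontrivial nonnegative rational combination of $T_\infty$ lies in the span of $T_0$. Otherwise, clearing denominators and using (2) would give $r(0)=\infty$. By the theorem of the alternative over the rationals, some integer vector $\ell$ satisfies $\ell\cdot v=0$ on $T_0$ and $\ell\cdot v<0$ on $T_\infty$. The remaining vectors of $K_2$ are the negatives of those in $T_\infty$, so the formula holds on all of $K_2$. □

A first consequence is an explicit form for factorization. Monomial forms of this kind are familiar from game theory [13].

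**Corollary 1** *$P$ factorizes over a directed acyclic graph iff there are integers $\ell_i(u|z)\ge0$ and reals $c_i(u|z)>0$, with $\sum_{u:\,\ell_i(u|z)=0}c_i(u|z)=1$ for all $i,z$, such that:*

- *the layers of $P$ are the level sets of $\sum_i\ell_i(x_i|z_i)$, in increasing order;*
- *within each layer, probability is proportional to $\prod_ic_i(x_i|z_i)$.*

*Proof.* Given these numbers, normalize each row of $c_i(u|z)\epsilon^{\ell_i(u|z)}$ and let $\epsilon\to0$. The normalizing constants tend to one, so the resulting networks converge to $P$.

Conversely, let positive networks $\nu_t$ converge to $P$. Along a subsequence,
$$r(v)=\lim_t\prod_{i,z,u}\nu_t(X_i=u|z)^{v_{i,z,u}}$$
exists in $[0,\infty]$ for all $v\in K_{b(d)}$, and $r$ is multiplicative. Take $\ell$ and $c=e^\theta$ from Proposition 2. At a unit vector $r$ equals $P(X_i=u|z)$, which gives the conditions on each row. At $N(x)-N(y)$ it equals $\rho(x,y)$, which gives the description of the layers. □

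This is the product formula postulated in [3, Section 7.2], except that the exponents are free integers rather than consecutive layer levels.

## 6 Repetitions and factorization

Let $\kappa(G)$ be the least $k\ge1$ such that every full conditional measure with a $k$-repetition over $G$ factorizes over $G$. It depends on the ranges as well as on the graph. By Proposition 1, for $k\ge\kappa(G)$ factorization is *equivalent* to having a $k$-repetition.

### 6.1 A sufficient condition

**Lemma 5** *Let $P$ have a $k$-repetition over $G$. Let $\mathcal A$ be a family of nonempty events of $\Omega$ containing all singletons, and let $\Phi:\mathcal A\to\{0,1\}^m$ be extended to tuples by addition. Suppose $s\ge2$ and $k\ge3s$, and that for tuples from $\mathcal A$:*

- *(a) every $v\in K_{b(m)}$ equals $\Phi(\mathbf a)-\Phi(\mathbf b)$ for two tuples of the same length, at most $s$;*
- *(b) two tuples of the same length, at most $3s$, are equivalent whenever they have the same $\Phi$.*

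*Then $P$ factorizes over $G$.*

*Proof.* For $v\in K_{b(m)}$ put $r(v)=\rho(\mathbf a,\mathbf b)$, with $\mathbf a,\mathbf b$ as in (a). Write concatenation of tuples by juxtaposition. If $\mathbf a',\mathbf b'$ is another choice, then $\Phi(\mathbf a\mathbf b')=\Phi(\mathbf a'\mathbf b)$. By (b) and Lemma 2,
$$\rho(\mathbf a,\mathbf b)=\rho(\mathbf a\mathbf b',\mathbf b\mathbf b')=\rho(\mathbf a'\mathbf b,\mathbf b'\mathbf b)=\rho(\mathbf a',\mathbf b').$$
So $r$ is well defined, with $r(0)=1$ and $r(-v)=1/r(v)$.

Suppose $u$, $v$ and $u+v$ are represented by $(\mathbf a,\mathbf b)$, $(\mathbf a',\mathbf b')$ and $(\mathbf a'',\mathbf b'')$. Then
$$r(u)=\rho(\mathbf a\mathbf a'\mathbf b'',\mathbf b\mathbf a'\mathbf b''),\qquad r(v)=\rho(\mathbf b\mathbf a'\mathbf b'',\mathbf b\mathbf b'\mathbf b''),$$
and $\mathbf a\mathbf a'\mathbf b''\sim\mathbf b\mathbf b'\mathbf a''$ by (b). When the product is defined, (O1) gives
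$$r(u)r(v)=\rho(\mathbf b\mathbf b'\mathbf a'',\mathbf b\mathbf b'\mathbf b'')=r(u+v).$$
Thus $r$ is multiplicative.

Take $\ell,\theta$ from Proposition 2, and let $\mu_\epsilon(x)$ be proportional to $\epsilon^{\ell\cdot\Phi(x)}e^{\theta\cdot\Phi(x)}$. The values of $\Phi$ at two pairs of states differ by a vector in $K_2$. Hence $\mu_\epsilon\times\mu_\epsilon$ converges to the marginal of the repetition on two copies. In particular $\mu_\epsilon\to P$, and
$$(A,B)\sim(A',B')\quad\Longrightarrow\quad\frac{\mu_\epsilon(A)\mu_\epsilon(B)}{\mu_\epsilon(A')\mu_\epsilon(B')}\to1 . \tag{3}$$
It remains to find positive measures $\nu_\epsilon$ of the form in Definition 1 with $\mu_\epsilon(x)/\nu_\epsilon(x)\to1$ for every $x$.

*Directed case.* Fix $x$ and $i$, and let $a$ be the assignment $x_1\dots x_{i-1}$. For every assignment $a'$ to the same variables that agrees with $z_i$, Lemma 3 gives $(ax_i,a')\sim(a,a'x_i)$. Taking unions over $a'$ gives $(ax_i,z_i)\sim(a,z_ix_i)$. By (3),
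$$\mu_\epsilon(x_i|x_1\dots x_{i-1})\,/\,\mu_\epsilon(x_i|z_i)\to1 .$$
So we can take $\nu_\epsilon(x)=\prod_i\mu_\epsilon(x_i|z_i)$.

*Undirected case.* Let $f=\log\mu_\epsilon$, and let superscripts indicate coordinates reset to $0$. For distinct nonadjacent $i,j$, Lemma 4 gives $(x,x^{ij})\sim(x^i,x^j)$. By (3),
$$f(x)-f(x^i)-f(x^j)+f(x^{ij})\to0 .$$
Use Möbius inversion as in [7]:
$$f(x)=\sum_Sf_S(x_S),\qquad f_S(x_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x_T,0).$$
If $S$ is not a clique, then $f_S$ is a signed sum of the preceding differences and tends to zero. Discard those terms, exponentiate and normalize to obtain $\nu_\epsilon$. □

### 6.2 The number of repetitions

We first obtain a polynomial bound with no restriction on the directed graph.

**Theorem 2** *For every directed acyclic graph with total table size $d$, we have $\kappa(G)\le3d\,b(d)=O(d^{3/2})$.*

*Proof.* Apply Lemma 5 to the ancestral assignments, with $\Phi=N$ and $s=d\,b(d)$. Condition (b) is Lemma 3. For (a), let $a$ be any assignment to $X_1,\dots,X_{i-1}$ that agrees with $z$. The unit vector at $(i,z,u)$ is $N(a\cap\{X_i=u\})-N(a)$, and every vector in $K_{b(d)}$ is a signed sum of at most $s$ unit vectors. □

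This proof spends a whole copy on each unit vector. In a sparse graph, one copy can carry many of them.

A graph is *$\Delta$-degenerate* if its vertices can be ordered so that each has at most $\Delta$ earlier neighbors. Networks of bounded degree and networks of bounded treewidth have interaction graphs of bounded degeneracy. The following is our main result.

**Theorem 3** *Let $G$ be a directed acyclic or undirected graph on $n$ variables, each with at most $q$ values, whose interaction graph is $\Delta$-degenerate. Then*
$$\sqrt{\frac{n}{72(\Delta+1)}}\;<\;\kappa(G)\;\le\;C(\Delta,q)\sqrt n ,$$
*where $C(\Delta,q)$ depends only on $\Delta$ and $q$. The lower bound persists if repetitions must satisfy every h-independence among disjoint sets of variables.*

The lower bound is proved in Appendix A and the upper bound in Appendix B. Both bounds hold for each graph in the class.

For ordinary distributions with zeros, the Hammersley–Clifford theorem fails [16], and conditional independence statements do not in general characterize even the limits of positive Markov fields [6]. Repetitions do characterize them.

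**Corollary 2** *Let $G$ be an undirected graph as in Theorem 3, and let $k\ge C(\Delta,q)\sqrt n$. A probability measure $p$ on $\Omega$ is a pointwise limit of strictly positive Markov fields on $G$ iff $p=P(\cdot|\Omega)$ for some $P$ with a $k$-repetition over $G$.*

*Proof.* Sufficiency is Theorem 3. For necessity, pass to a subsequence along which all conditional probabilities converge, and apply Proposition 1. □

## 7 Comparative probability

A *comparative probability* on a finite set $S$ is a complete transitive relation $\succeq$ on its subsets with $A\succeq\emptyset$, $S\succ\emptyset$, and
$$A\succeq B\iff A\cup C\succeq B\cup C\qquad\text{whenever }C\cap(A\cup B)=\emptyset .$$
It is *additive* if it is the order induced by a probability measure. It need not be [11]. The classical remedy, going back to de Finetti [4] and discussed by Savage [17], assumes partitions into arbitrarily many equally likely parts. We can say how much splitting is required.

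A *$k$-refinement* of $\succeq$ is a comparative probability on $S\times\{1,\dots,k\}$ such that the $k$ parts of each atom are equally likely, and the sets $A\times\{1,\dots,k\}$ are ordered according to $\succeq$.

**Theorem 4** *A comparative probability on $m$ atoms that has a $k$-refinement with $k\ge b(m)$ is additive. If $72k^2\le m$, some nonadditive comparative probability on $m$ atoms has a $k$-refinement.*

*Proof.* Each subset of the refined space has a count vector $c\in\{0,\dots,k\}^m$. Replacing parts one at a time shows that subsets with equal counts are equally likely. Choose representatives that overlap as much as possible, and cancel their intersection. This shows that the comparison of $c$ with $c'$ depends only on $c-c'$.

Set $r(c-c')$ equal to $\infty$, $1$ or $0$ according as $c$ is more likely than, as likely as, or less likely than $c'$. If $u,v,u+v\in K_k$, then in each coordinate $0,v,u+v$ lie in an interval of length $k$. So for some $c$, all of $c$, $c+v$ and $c+u+v$ are count vectors. Transitivity now shows that $r$ is multiplicative on $K_k$.

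Repeated addition gives $r(kv)=r(v)$ for $v\in K_1$. With $\ell$ from Proposition 2, we obtain $A\succeq B$ iff $-\ell\cdot(1_A-1_B)\ge0$. The axioms make $-\ell$ nonnegative and nonzero, so it can be normalized to a probability measure.

The second statement is proved in Appendix A. □

If the atoms are split by tossing a fair coin, the number of tosses that forces additivity is therefore $\tfrac12\log_2m+O(1)$.

## 8 Conclusion

For finite-valued, logically independent variables under h-independence, we have shown that:

- The Markov condition on two exchangeable copies makes d-separation sound (Theorem 1).
- Factorization of any Bayesian network is equivalent to the existence of a repetition whose length is polynomial in the table size (Theorem 2).
- With bounded ranges and an interaction graph of bounded degeneracy, the required length has order exactly $\sqrt n$, for directed and undirected networks (Theorem 3).

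We have also found the corresponding square-root threshold for comparative probability (Theorem 4).

Some questions remain. A network with few parents per node can have a dense part in its moral graph, and for such networks we have not determined the order of $\kappa(G)$. We have not optimized the dependence on $\Delta$ and $q$. Finally, a deterministic relation is covered when its violations are null events; the case in which they are empty events is not treated here.

## A Counterexamples with few repetitions

Hadamard matrices give the classical lower bound for Spencer's theorem [1]. We use them to build a function that is additive on a cube but agrees with no linear function.

**Lemma 6** *Let $k\ge1$ and $m\ge72k^2$. There are a vector $w\in\mathbb R^m$ with positive entries, a function $\varphi:\{0,\dots,k\}^m\to\mathbb Z$, and a nonempty list $g_1,\dots,g_h\in\{-1,0,1\}^m$ with sum zero, such that:*

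- *(i) when $w\cdot c=w\cdot c'$, the difference $\varphi(c)-\varphi(c')$ depends only on $c-c'$;*
- *(ii) $w\cdot g_j=0$, and this difference is $1$ when $c-c'=g_j$.*

*Proof.* Let $h$ be a power of two with $12k^2\le h<24k^2$. Remove the row of ones from the Sylvester–Hadamard matrix of order $h$. The resulting columns $s_j\in\{\pm1\}^{h-1}$ sum to zero and satisfy $s_i\cdot s_j=h\delta_{ij}-1$. With $e_j$ the unit vectors of $\mathbb Z^h$, indexed cyclically, put
$$g_j=(s_j,\,-s_j,\,e_j-e_{j+1}),$$
and append zeros to reach length $m$. These vectors sum to zero.

Let $L$ be the set of integer vectors in their real span. If $v=\sum_ja_jg_j\in L$, the third block shows that all $a_j-a_{j-1}$ are integers. So $a$ can be taken integral, and it is unique up to adding a constant vector.

Suppose also that $v\in K_k$, and let $\bar a$ be the mean of the $a_j$. The first block gives
$$h\sum_j(a_j-\bar a)^2=\Big\|\sum_ja_js_j\Big\|_2^2\le(h-1)k^2 .$$
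Hence fewer than $4k^2$ indices have $|a_j-\bar a|\ge1/2$. All the other $a_j$ equal a single integer. Subtracting it gives a coefficient vector $a(v)$ with fewer than $4k^2$ nonzero entries.

A constant vector with fewer than $12k^2$ nonzero entries is zero, since $12k^2\le h$. Therefore $a(v)$ is unique, and
$$a(u+v)=a(u)+a(v)\qquad\text{whenever }u,v,u+v\in L\cap K_k .$$
Put $f(v)=\sum_ja_j(v)$. Then $f$ has the same additivity property, and $f(g_j)=1$.

The all-ones vector is orthogonal to $L$. Perturb it within $L^\perp$, avoiding finitely many proper subspaces, to obtain a positive $w$ such that $w\cdot v=0$ iff $v\in L$, for $v\in K_k$.

In each level set of $c\mapsto w\cdot c$ on $\{0,\dots,k\}^m$ choose a point $c^\circ$, and put $\varphi(c)=f(c-c^\circ)$. For $c,c'$ in one level set, additivity gives $\varphi(c)-\varphi(c')=f(c-c')$. This proves (i) and (ii). □

*Proof of the lower bound in Theorem 3.* A $\Delta$-degenerate graph can be colored with $\Delta+1$ colors. So we can select $m\ge n/(\Delta+1)$ variables that are pairwise nonadjacent in the interaction graph. It suffices to prove $\kappa(G)>k$ whenever $k\ge1$ and $72k^2\le m$.

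For an assignment $a$ to any of the variables in $k$ copies, let $c(a)\in\{0,\dots,k\}^m$ count how often each selected variable is assigned a nonzero value. Give a state of $\Omega^k$ with count vector $c$ the weight
$$\epsilon^{w\cdot c}\,2^{\varphi(c)},$$
and let $Q$ be the limit as $\epsilon\to0$. This measure is exchangeable.

Since $w$ is positive, the weight of a partial assignment $a$ is dominated by the completions that set all unassigned selected variables to $0$. Its leading term is $t\,\epsilon^{w\cdot c(a)}2^{\varphi(c(a))}$, where $t$ depends only on which variables are assigned. By (i), the odds between two assignments to the same variables depend only on the difference of their counts. Thus Expression (1) holds for all disjoint sets of variables. In particular, $Q$ is a $k$-repetition of its first marginal $P$.

Let $x^j$ and $y^j$ be the states given by the positive and negative parts of $g_j$ on the selected variables, and by $0$ elsewhere. By (ii), $\rho(x^j,y^j)=2$ for every $j$.

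If a positive measure $\nu$ has the form in Definition 1, none of its factors involves two selected variables. So $\log\nu$ is affine on the $0/1$ configurations of these variables, the others being held at $0$. Since $\sum_jg_j=0$,
$$\prod_{j=1}^h\frac{\nu(x^j)}{\nu(y^j)}=1 .$$
Along a sequence converging to $P$, this product would tend to $2^h$. Hence $P$ does not factorize. □

*Proof of the second statement of Theorem 4.* Order the subsets of $S\times\{1,\dots,k\}$ lexicographically by $(w\cdot c,\varphi(c))$, where $c$ is the count vector. Positivity of $w$ and property (i) make this a comparative probability. It is a $k$-refinement of the order it induces on $S$.

Let $A_j,B_j\subseteq S$ be the disjoint sets with $1_{A_j}-1_{B_j}=g_j$. Passing from $k1_{B_j}$ to $k1_{A_j}$ in $k$ steps of $g_j$ keeps $w\cdot c$ fixed and raises $\varphi$ by $k$. So $A_j\succ B_j$ for all $j$. No measure induces these comparisons, because $\sum_j1_{A_j}=\sum_j1_{B_j}$. □

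## B Proof of the upper bound for sparse graphs

We verify the conditions of Lemma 5, with $\mathcal A$ the set of singletons. All adjacency refers to the interaction graph. Renumber the vertices so that each vertex $i$ has a set $E_i$ of at most $\Delta$ earlier neighbors. This order need not respect the directions in $G$.

The coordinates of $\Phi$ are the triples $(i,\gamma,u)$, where $\gamma$ is a configuration of $E_i$ and $u\neq0$ is a value of $X_i$. Set
$$\Phi(x)_{i,\gamma,u}=1\quad\text{iff}\quad x_{E_i}=\gamma\ \text{ and }\ x_i=u .$$
The number $m$ of coordinates satisfies $n\le m\le nq^{\Delta+1}$.

A *template* is a state $y$ together with a set $I$ of pairwise nonadjacent vertices, such that $y$ is $0$ on $I$ and on every later neighbor of a vertex in $I$. Each $i\in I$ is a *slot* of *type* $(i,y_{E_i})$. To *fill* the slot with $u\ne0$ is to change $y_i$ to $u$.

Filling a slot leaves the neighbors of all other slots unchanged. It adds exactly the unit vector at $(i,y_{E_i},u)$ to $\Phi$, since the later neighbors of $i$ have value $0$ and contribute nothing.

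**Lemma 7** *There is an integer $\beta=\beta(\Delta,q)$ such that, for every integer $M\ge\sqrt n$, some list of $\beta M$ templates contains at least $M$ slots of every type $(i,\gamma)$.*

*Proof.* Choose a set $J$ of vertices and a state $y'$, independently and uniformly. Put
$$I=\{i\in J:E_i\cap J=\emptyset\}.$$
Let $y_j=0$ if $j\in J$ or $E_j\cap J\neq\emptyset$, and let $y_j=y'_j$ otherwise. Then $(y,I)$ is a template.

It has a slot of type $(i,\gamma)$ whenever $i\in J$, the set $J$ misses $E_i$ and every $E_j$ with $j\in E_i$, and $y'_{E_i}=\gamma$. This happens with probability at least
$$p=2^{-(1+\Delta+\Delta^2)}q^{-\Delta}.$$

Choose $\beta$ with $\beta p\ge8(1+\Delta\ln q)$, and draw $\beta M$ independent templates. By the Chernoff bound [1], a given type occurs fewer than $M$ times with probability at most $e^{-\beta pM/8}$. Since $M\ge\sqrt n>\ln n$, this is less than $1/(nq^\Delta)$. There are at most $nq^\Delta$ types, so some list works for all of them. □

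Now put
$$s=\beta q\,b(m),\qquad k=3s(1+\beta),$$
and suppose that $P$ has a $k$-repetition.

**Condition (a).** Take the $s$ templates given by Lemma 7 with $M=q\,b(m)$. Let $v\in K_{b(m)}$ have positive and negative parts $v^+$ and $v^-$. For each $(i,\gamma,u)$, fill $v^+_{i,\gamma,u}$ slots of type $(i,\gamma)$ with $u$. There are enough slots, and this gives a tuple $\mathbf a$. Starting again from the unfilled templates, do the same with $v^-$ to obtain $\mathbf b$. Then $\Phi(\mathbf a)-\Phi(\mathbf b)=v$.

**Condition (b).** Take a list $\mathbf t$ of $3s\beta$ templates given by Lemma 7 with $M=3s$. Let $\mathbf a$ be a tuple of at most $3s$ states, so that $\mathbf a\mathbf t$ has length at most $k$. We move the nonzero values of $\mathbf a$ into the templates.

Process the vertices in the order $i=n,\dots,1$. For each entry $x$ of $\mathbf a$ with $x_i\ne0$, choose an unfilled slot of type $(i,x_{E_i})$. Exchange the $i$th coordinates of $x$ and of the template containing that slot.

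The two states agree on the earlier neighbors of $i$, by the choice of type. Both are $0$ on the later neighbors, because those coordinates of $x$ have already been processed. So Lemma 4 applies, and each exchange yields an equivalent tuple. Slots never run out, since each entry of $\mathbf a$ uses at most one slot of a given type.

Within each type, use the slots in a fixed order and move the values in a fixed order. When $i$ is processed, $x_i$ and $x_{E_i}$ still have their original values. So exactly $\Phi(\mathbf a)_{i,\gamma,u}$ slots of type $(i,\gamma)$ receive the value $u$. At the end every entry of $\mathbf a$ is the all-zero state, and the filled templates depend only on $\Phi(\mathbf a)$.

If $\mathbf a$ and $\mathbf b$ have equal length and equal $\Phi$, then $\mathbf a\mathbf t$ and $\mathbf b\mathbf t$ are therefore equivalent to the same tuple. Lemma 2 gives $\mathbf a\sim\mathbf b$.

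Lemma 5 now shows that $P$ factorizes. Hence
$$\kappa(G)\le3\beta(1+\beta)\,q\,b(nq^{\Delta+1})\le C(\Delta,q)\sqrt n .\qquad\square$$

## References

[1] N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

[2] F. G. Cozman. Independence for full conditional probabilities: structure, factorization, non-uniqueness, and Bayesian networks. *International Journal of Approximate Reasoning*, 54:1261–1278, 2013.

[3] F. G. Cozman and T. Seidenfeld. Independence for full conditional measures, graphoids and Bayesian networks. Manuscript, May 17, 2007.

[4] B. de Finetti. La prévision: ses lois logiques, ses sources subjectives. *Annales de l'Institut Henri Poincaré*, 7:1–68, 1937.

[5] L. E. Dubins. Finitely additive conditional probabilities, conglomerability and disintegrations. *Annals of Probability*, 3:89–99, 1975.

[6] D. Geiger, C. Meek, and B. Sturmfels. On the toric algebra of graphical models. *Annals of Statistics*, 34:1463–1492, 2006.

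[7] G. R. Grimmett. A theorem about random fields. *Bulletin of the London Mathematical Society*, 5:81–84, 1973.

[8] J. Y. Halpern. Conditional plausibility measures and Bayesian networks. *Journal of Artificial Intelligence Research*, 14:359–389, 2001.

[9] P. J. Hammond. Elementary non-Archimedean representations of probability for decision theory and games. In P. Humphreys, editor, *Patrick Suppes: Scientific Philosopher*, volume 1, pages 25–59. Kluwer, 1994.

[10] E. Kohlberg and P. J. Reny. Independence on relative probability spaces and consistent assessments in game trees. *Journal of Economic Theory*, 75:280–313, 1997.

[11] C. H. Kraft, J. W. Pratt, and A. Seidenberg. Intuitive probability on finite sets. *Annals of Mathematical Statistics*, 30:408–419, 1959.

[12] P. Krauss. Representation of conditional probability measures on Boolean algebras. *Acta Mathematica Academiae Scientiarum Hungaricae*, 19:229–241, 1968.

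[13] D. M. Kreps and R. Wilson. Sequential equilibria. *Econometrica*, 50:863–894, 1982.

[14] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

[15] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

[16] J. Moussouris. Gibbs and Markov random systems with constraints. *Journal of Statistical Physics*, 10:11–33, 1974.

[17] L. J. Savage. *The Foundations of Statistics*. Wiley, 1954.

[18] D. Scott. Measurement structures and linear inequalities. *Journal of Mathematical Psychology*, 1:233–247, 1964.

[19] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289:679–706, 1985.

[20] J. M. Swinkels. Independence for conditional probability systems. Discussion paper, Northwestern University, 1993.

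[21] B. Vantaggi. Graphical models for conditional independence structures. In *Second International Symposium on Imprecise Probabilities and Their Applications*, pages 332–341. Shaker, 2001.
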